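\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, latexsym}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\supp}{supp}

\title{Smooth exact penalty functions: convergence of alternating minimization under error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Huyer--Neumaier penalty function with one additional variable for each block of constraints is singular where one of these variables vanishes. We study alternating minimization of this function, that is, iteratively reweighted least squares without smoothing. We assume that the method never lands exactly on the singular set, or is moved off it by an arbitrarily small safeguard. We prove that if the iterates converge to a point at which every subsystem of the active constraints satisfies an error bound, then this point is stationary for the nonsmooth penalty function, and the multiplier estimates converge to the lexicographically smallest multiplier. The data need only be continuously differentiable. Convexity, linear independence and strict complementarity are not required, while the error bounds cannot be dropped. For semialgebraic or analytic data, bounded iterates of the proximal version of the method do converge, provided the error bounds hold at their cluster points. For a smooth convex function plus a sum of Euclidean norms of affine maps, with a nonempty bounded set of minimizers, all cluster points are optimal. When the limit is a local solution of the constrained problem, the additional variables decrease with the exact ratio $\sqrt{\lambda^*/\lambda}$, where $\lambda$ is the penalty parameter and $\lambda^*$ is the exact penalty parameter.
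\end{abstract}

\section{Introduction}

Exact penalization turns a constrained problem into one unconstrained problem, usually at the price of nonsmoothness. Huyer and Neumaier \cite{HN} suggested avoiding this price by making the penalty weight a variable; see \cite{WMZ, D1} for generalizations. Dolgopolik \cite{D2} showed that minimization in the new variable gives back the standard nonsmooth penalty function, so that the two functions are exact simultaneously. This tells us where the minimizers of the smooth function are. It leaves open whether a method that sees only the smooth part of the function can find them, which is the purpose of the construction.

Consider the problem
$$
  \min f(x) \quad \text{subject to} \quad \Phi_j(x) = 0, \quad j \in J = \{ 1, \ldots, m \}, \eqno{(\mathcal{P})}
$$
where $f \colon \mathbb{R}^n \to \mathbb{R}$ and $\Phi_j \colon \mathbb{R}^n \to Y_j$ are continuously differentiable, and $Y_j$ are finite dimensional Euclidean spaces (inequalities are included in Remark~\ref{Rem_Ineq}). For $\lambda > 0$ and $\varepsilon \in (0, +\infty)^m$ put
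$$
  F_{\lambda}(x, \varepsilon) = f(x) + \sum_{j \in J} \Big( \frac{\| \Phi_j(x) \|^2}{\varepsilon_j} + \lambda \varepsilon_j \Big), \qquad
  G_{\sigma}(x) = f(x) + \sigma \sum_{j \in J} \| \Phi_j(x) \|.
$$
The computation in \cite{D2}, applied to each $\varepsilon_j$, gives $\inf_{\varepsilon} F_{\lambda}(x, \varepsilon) = G_{\sigma}(x)$ for $\sigma = 2 \sqrt{\lambda}$. It also suggests a method. One computes $x^{k+1}$ by minimizing the smooth function $F_{\lambda}(\cdot, \varepsilon^k)$, and then sets
\begin{equation} \label{Update}
  \varepsilon_j^{k+1} = \max\Big\{ \frac{\| \Phi_j(x^{k+1}) \|}{\sqrt{\lambda}}, \ \delta_k \varepsilon_j^k \Big\},
  \qquad 0 \le \delta_k \le \frac12, \quad \delta_k \to 0.
\end{equation}
We require $\delta_k > 0$ only at those steps at which some $\Phi_j(x^{k+1})$ is exactly zero, and even then $\delta_k$ may be arbitrarily small. Thus all our results cover the \textit{plain method} $\delta_k \equiv 0$ whenever it is well defined. For affine $\Phi_j$ the plain method is iteratively reweighted least squares (IRLS). It contains Weiszfeld's algorithm, and applies to multifacility location, isotropic total variation and overlapping group penalties.

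The difficulty is the following. If $\varepsilon_j = 0$ is read as the hard constraint $\Phi_j(x) = 0$, then every minimizer of $G_{\sigma}$ on a set $\{ x \mid \Phi_j(x) = 0, \ j \in D \}$, $D \subseteq J$, is a fixed point of the method, whether or not it is stationary for $G_{\sigma}$. One has to show that the method does not converge to a false fixed point. For Weiszfeld's algorithm this was done by Kuhn \cite{Kuhn}. In our notation his argument runs as follows. Each step multiplies $\varepsilon_j$ by $\| \mu_j^k \| / \sigma$, where $\mu_j^k = 2 \Phi_j(x^{k+1}) / \varepsilon_j^k$ is the multiplier estimate. So if $\mu_j^k$ converges, the norm of its limit is at most $\sigma$, and this is the missing part of the stationarity conditions.

The estimates $\mu^k$ converge when the active gradients are linearly independent. But dependence is typical in the applications above, since it arises whenever the differences along a cycle of a graph vanish. The estimates then depend on the ratios of the vanishing $\varepsilon_j$. They might oscillate in such a way that all these $\varepsilon_j$ tend to zero, although one of them grows at every step.

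The usual remedy is to change the method. Convergence is known for IRLS with a smoothing parameter that is fixed \cite{Beck} or is driven to zero under a null space property \cite{DDFG, KMS}, and for a damped iteration for basis pursuit \cite{SV}. For the plain method applied to $\ell_1$ minimization there is a local result of Osborne \cite{Osborne}. Straszak and Vishnoi \cite{SV} posed its global convergence as an open problem, showed that an exact zero can cause failure, and conjectured that the bad starting points form a null set. The closely related algorithm of Lawson for Chebyshev approximation is classically analysed under the Haar condition \cite{Lawson, RiceUsow}; see \cite{ZhangHan} for recent work. We are not aware of a published global convergence theorem for the plain method that allows dependent active gradients.

The aim of this article is to prove that the oscillation described above does not occur. We do so for nonconvex objectives, nonlinear constraints and blocks of any dimension, where no polyhedral structure is available. We call a point \textit{regular} if every subsystem of the constraints active at this point satisfies a local error bound. All points are regular if the $\Phi_j$ are affine. The main results are as follows.
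\begin{enumerate}
\item If $x^k$ converges to a regular point and $\nabla_x F_{\lambda}(x^{k+1}, \varepsilon^k) \to 0$, then the limit is stationary for $G_{\sigma}$, and $\mu^k$ converges to the lexicographically smallest multiplier (Theorem~\ref{Thm_Limit}). This fails without regularity, even for $C^{\infty}$ data (Example~\ref{Ex_Jam}).
\item If the data are semialgebraic or analytic and the step in $x$ is proximal, then every bounded sequence $x^k$ with regular cluster points converges (Theorem~\ref{Thm_Tame}).
\item If $f$ is convex, the $\Phi_j$ are affine, and $G_{\sigma}$ has a nonempty bounded set of minimizers, then with exact minimization in $x$ all cluster points are optimal and $\mu^k$ converges (Theorem~\ref{Thm_Convex}).
\item If in these theorems the limit is a local solution of $(\mathcal{P})$, then $\sum_j \varepsilon_j^k$ decreases with the exact asymptotic ratio $\sqrt{\lambda^* / \lambda}$, where $\lambda^*$ is the local exact penalty parameter (Theorem~\ref{Thm_Rate}).
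\end{enumerate}
We do not estimate the set of starting points from which the plain method meets an exact zero; Corollary~\ref{Cor_Generic} treats a special case by varying $\lambda$ instead. Also, for a nonconvex problem a stationary point of $G_{\sigma}$ may be infeasible. This is a property of $G_{\sigma}$ itself, and we do not discuss it.

Section~\ref{Sec_Core} contains an abstract convergence theorem on which everything else rests. In Section~\ref{Sec_Penalty} it is applied to the function $F_{\lambda}$.

\section{Convergence of reweighted projections}
\label{Sec_Core}

Let $Y = Y_1 \times \ldots \times Y_m$. For $y \in Y$ and $D \subseteq J$ we write
$$
  y_D = (y_j)_{j \in D}, \qquad |y|_D = \sum_{j \in D} \| y_j \|, \qquad \supp y = \{ j \in J \mid y_j \ne 0 \}.
$$
The relation $a_k = o(b_k)$ means that for every $\eta > 0$ one has $\| a_k \| \le \eta b_k$ for all large $k$. We will use several times the fact that a sequence converges if its increments and its distance to some finite set both tend to zero.

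\begin{definition}
A point $q^*$ of a set $Q \subseteq Y$ is called the \textit{strict point} of $Q$ if for every $q \in Q \setminus \{ q^* \}$ one has
$$
  \max_{j \in D} \| q_j \| > \max_{j \in D} \| q_j^* \|, \quad \text{where } D = \supp(q - q^*).
$$
\end{definition}

A set has at most one strict point. This point minimizes the largest of the norms $\| q_j \|$ over $Q$, then the second largest one, and so on. For an affine subspace with $Y_j = \mathbb{R}$ it is the residual of Rice's strict Chebyshev approximation \cite{Rice}.

\begin{lemma} \label{Lem_Align}
Let $z_j^k = w_j^k q_j^k$ with $w_j^k > 0$, and let $q^k / t_k \to v$ for some $t_k > 0$. Then for any nonempty $D \subseteq \supp v$ there is $c > 0$ such that $\sum_{j \in D} \langle v_j, z_j^k \rangle \ge c |z^k|_D > 0$ for all large $k$.
\end{lemma}

\begin{proof}
For $j \in D$ and large $k$ one has $z_j^k \ne 0$, and $z_j^k / \| z_j^k \| \to v_j / \| v_j \|$.
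\end{proof}

\begin{theorem} \label{Thm_Core}
Let $B$ be a linear map from $Y$ to a Euclidean space, let $h$ be a vector of this space, and let $Q = \{ q \mid Bq = h \}$. Let $q^k \in Y$, $w^k \in (0, +\infty)^m$ and $z_j^k = w_j^k q_j^k$. Suppose that
\begin{enumerate}
\item $w_j^{k+1} = w_j^k \max\{ \| q_j^k \|, \delta_k \}$ for all $j$ and $k$, where $\delta_k \ge 0$ and $\delta_k \to 0$;
\item $B q^k - h = o(1 + \| q^k \|)$;
\item $\langle v, z^k \rangle = o( |z^k|_{\supp v} )$ for every $v \in \ker B$.
\end{enumerate}
Then $Q$ has a strict point, and $q^k$ converges to it.
\end{theorem}

No rate is assumed in these conditions. The proof sorts the weights at each step and proceeds by induction on the position in the sorted list. For the first position, inequality \eqref{Monotone} below is an asymptotic form of Lawson's monotonicity property \cite{Lawson, RiceUsow}. The boundedness in Step~1 is a variant of the Dikin--Stewart bound for scaled projections \cite{Stewart}, and grouping the weights by order of magnitude is familiar from layered least squares \cite{VavasisYe}.

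\begin{proof}
\textit{Step 1: boundedness and an orthogonality relation.} If $\{ q^k \}$ is unbounded, then along a subsequence $\| q^k \| \to \infty$ and $q^k / \| q^k \| \to v \ne 0$. Assumption~2 gives $Bv = 0$, and Lemma~\ref{Lem_Align} contradicts assumption~3. Hence there is $C \ge 1$ with $\| q_j^k \| \le C$ and $\delta_k \le C$ for all $j$ and $k$, and all cluster points of $\{ q^k \}$ belong to $Q$.

Let $T \subseteq J$ be nonempty. Suppose that along a subsequence $q^k \to q'$ and $w_j^k / \sum_{i \in T} w_i^k \to \omega_j$ for $j \in T$. Let $q \in Q$ coincide with $q'$ outside $T$. Apply assumption~3 to $v = q - q'$, divide by $\sum_{i \in T} w_i^k$ and pass to the limit. This gives
\begin{equation} \label{Orth}
  \sum_{j \in T} \omega_j \langle q_j, q'_j \rangle = \sum_{j \in T} \omega_j \| q'_j \|^2,
\end{equation}
and therefore
\begin{equation} \label{Pyth}
  \sum_{j \in T} \omega_j \| q_j \|^2 = \sum_{j \in T} \omega_j \| q'_j \|^2 + \sum_{j \in T} \omega_j \| q_j - q'_j \|^2.
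\end{equation}

\textit{Step 2: the induction hypothesis.} Let $u_1^k \ge \ldots \ge u_m^k$ be the numbers $w_j^k$ in decreasing order, and put $u_0^k = +\infty$. For $0 \le p \le m$ consider the following statement.
\begin{quote}
$H(p)$: there are $\rho_p > 0$ and finite sets $E_j \subset Y_j \setminus \{ 0 \}$ such that, for any $j \in J$ and any infinite $K \subseteq \mathbb{N}$ with $\inf_{k \in K} w_j^k / u_p^k > 0$,

(a) $d(q_j^k, E_j) \to 0$ and $q_j^{k+1} - q_j^k \to 0$ along $K$;

(b) if also $\sup_{k \in K} w_j^k / u_p^k < +\infty$, then $\| q_j^k \| \to \rho_p$ along $K$.
\end{quote}
The statement $H(0)$ is vacuous, and $H(m)$ implies that $\{ q^k \}$ converges. So let $H(p)$ hold for some $p < m$. We show that either $H(p+1)$ holds or $\{ q^k \}$ converges.

Let $S^k$ be a set of indices of $p$ largest weights at step $k$, and let $T^k = J \setminus S^k$. Define
$$
  a_k = \sum_{j \in T^k} w_j^k, \qquad \gamma_k = \frac{a_k}{u_p^k}, \qquad \omega_j^k = \frac{w_j^k}{a_k} \quad (j \in T^k),
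$$
$$
  r_k = \sum_{j \in T^k} \omega_j^k \| q_j^k \|, \qquad
  \Delta_k = \sum_{j \in T^k} \omega_j^k \big( \| q_j^k \| - r_k \big)^2.
$$
Note that $u_{p+1}^k \le a_k \le m u_{p+1}^k$ and $0 \le \gamma_k \le m$. Since $0 \notin E_j$, in the situation of (a) the ratio $w_j^{k+1} / w_j^k$ is bounded away from zero along $K$. It never exceeds $C$.

Call an infinite set $K \subseteq \mathbb{N}$ \textit{admissible} if along $K$ the sets $S^k = S$ and $T^k = T$ are constant, and
$$
  q^k \to q', \qquad q^{k+1} \to q'', \qquad \omega^k \to \omega, \qquad \gamma_k \to \gamma.
$$
Then $r_k \to r$ and $\Delta_k \to \Delta$ along $K$, where $r = \sum_{j \in T} \omega_j \| q'_j \|$ and $r^2 + \Delta = \sum_{j \in T} \omega_j \| q'_j \|^2$. Every infinite subset of $\mathbb{N}$ contains an admissible one.

\textit{Step 3: the sequence $r_k$ is almost increasing.} We claim that
\begin{equation} \label{Monotone}
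  \liminf_{k \to \infty} \big( r_{k+1} - r_k - \Delta_k / C \big) \ge 0.
\end{equation}
It suffices to check this along an admissible set $K$.

Let $\gamma > 0$, so that $p \ge 1$. If $\omega_j > 0$, then $w_j^k / u_p^k = \omega_j^k \gamma_k$ is bounded away from zero along $K$, and is at most $1$. By (b), $\| q'_j \| = \rho_p$. Hence $r = \rho_p$ and $\Delta = 0$. Fix one such $j$. The $p + 1$ weights with indices in $S \cup \{ j \}$ are at least a fixed positive multiple of $u_p^k$ at step $k$, and by (a) also at step $k + 1$. As $u_p^{k+1} \le C u_p^k$, the numbers $\gamma_{k+1}$, $k \in K$, are bounded away from zero. What has just been proved therefore applies to every admissible subset of $K + 1$. Thus $r_{k+1} \to \rho_p$ along $K$, and \eqref{Monotone} holds along $K$.

Let $\gamma = 0$. We first observe that
\begin{equation} \label{Split}
  S^{k+1} = S \text{ for large } k \in K, \qquad q''_S = q'_S, \qquad q'_i \in E_i \quad (i \in S).
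\end{equation}
This is trivial for $p = 0$. For $p \ge 1$ the last two assertions follow from (a). The first one holds because $w_i^{k+1} \ge c u_p^k$ for $i \in S$ and some $c > 0$, whereas $w_j^{k+1} \le C \gamma_k u_p^k$ for $j \in T$.

By \eqref{Split} and assumption~1, $a_{k+1} / a_k \to r$ along $K$. If $r = 0$, then $\Delta = 0$ and there is nothing to prove. If $r > 0$, then
\begin{equation} \label{NextWeights}
  \omega_j^{k+1} \to \omega_j \| q'_j \| / r \quad (j \in T)
\end{equation}
along $K$. Using \eqref{Orth} with $q = q''$ we obtain
$$
  \lim_{k \in K} r_{k+1} = \frac1r \sum_{j \in T} \omega_j \| q'_j \| \| q''_j \|
  \ge \frac1r \sum_{j \in T} \omega_j \langle q'_j, q''_j \rangle = \frac{r^2 + \Delta}{r} \ge r + \frac{\Delta}{C}.
$$
This proves \eqref{Monotone}.

\textit{Step 4: the sequence $r_k$ converges.} Consider an admissible set with $\gamma = 0$ and $\Delta = 0$, and let $D = \{ j \in T \mid \omega_j > 0 \}$. Then $\| q'_j \| = r$ for $j \in D$. By \eqref{Pyth}, any $q \in Q$ with $q_S = q'_S$ and $q_D \ne q'_D$ satisfies $\max_{j \in D} \| q_j \| > r$. Thus $q'_D$ is the unique minimizer of $\max_{j \in D} \| q_j \|$ among the restrictions to $D$ of the points $q \in Q$ with $q_S = q'_S$. In particular, $q'_D$ and $r$ are determined by the triple $(S, q'_S, D)$. By \eqref{Split} there are only finitely many such triples. So there are finite sets $\Sigma \subset \mathbb{R}$ and $E'_j \subset Y_j$, independent of the admissible set, such that
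\begin{equation} \label{Rigid}
  r \in \Sigma, \qquad q'_j \in E'_j \quad (j \in D).
\end{equation}
Adding $\rho_p$ to $\Sigma$, we have $r \in \Sigma$ for every admissible set with $\Delta = 0$.

Suppose that $\liminf r_k < \limsup r_k$. Choose $r_- < r_+$ strictly between these limits, with $[r_-, r_+] \cap \Sigma = \emptyset$. Then $\Delta_k$ is bounded away from zero for large $k$ with $r_k \in [r_-, r_+]$, and \eqref{Monotone} gives $r_{k+1} \ge r_k$ for such $k$. If $k$ is large and $r_k > r_+$, then \eqref{Monotone} gives $r_{k+1} > r_-$. So, for large $k$, $r_k \ge r_-$ implies $r_{k+1} \ge r_-$, which is impossible. Hence $r_k \to \rho$ for some $\rho \ge 0$, and $\Delta_k \to 0$ by \eqref{Monotone}.

\textit{Step 5: the case $\rho > 0$.} We verify $H(p+1)$ with $\rho_{p+1} = \rho$ and the sets $(E_j \cup E'_j) \setminus \{ 0 \}$. Let $\inf_{k \in K} w_j^k / u_{p+1}^k > 0$. Passing to subsets, we may assume that $K$ is admissible.

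If $\gamma > 0$, then $\rho = \rho_p$ by Step~3, and $u_{p+1}^k / u_p^k \in [\gamma_k / m, 1]$. So both assertions follow from $H(p)$. If $\gamma = 0$ and $j \in S$, then (a) follows from $H(p)$, and (b) is void because $w_j^k / u_{p+1}^k \ge 1 / \gamma_k$.

Let $\gamma = 0$ and $j \in T$. Then $j \in D$, so $\| q'_j \| = \rho$ and $q'_j \in E'_j$ by \eqref{Rigid}. It remains to show that $q''_j = q'_j$. By \eqref{NextWeights}, $\omega^{k+1} \to \omega$ along $K$. Since $r_{k+1} \to \rho$ and $\Delta_{k+1} \to 0$, it follows that $\| q''_i \| = \rho$ for all $i \in D$. Now \eqref{Pyth} with $q = q''$ gives $q''_D = q'_D$.

\textit{Step 6: the case $\rho = 0$.} By Step~3 there is no admissible set with $\gamma > 0$. Hence, by \eqref{Split}, the sets $S^k = S$ and $T^k = T$ are constant for large $k$, and $q_S^k$ converges by (a). Moreover,
\begin{equation} \label{Fast}
  a_{k+1} / a_k \le r_k + \delta_k \to 0.
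\end{equation}
Let $Q' = \{ q \in Q \mid q_S = \lim q_S^k \}$. This set contains all cluster points of $\{ q^k \}$. For $q \in Q'$ put $D(q) = T \cap \supp q$.

Let $q^k \to q'$ along an infinite set $K$, with $D(q') \ne \emptyset$, and let $q \in Q'$. The vector $v = q' - q \in \ker B$ is supported in $D(q') \cup D(q)$. Lemma~\ref{Lem_Align} and assumption~3 give, along $K$,
$$
  c |z^k|_{D(q')} \le \sum_{j \in D(q')} \langle q'_j, z_j^k \rangle
  \le \| q \| \, |z^k|_{D(q)} + o\big( |z^k|_{D(q')} + |z^k|_{D(q)} \big).
$$
Hence $0 < |z^k|_{D(q')} = O(|z^k|_{D(q)})$, and in particular $D(q) \ne \emptyset$. For large $k \in K$ we have $\| z_j^k \| \ge \| q'_j \| w_j^k / 2$ for $j \in D(q')$, while $\| z_j^k \| \le w_j^{k+1}$ for all $j$. Therefore
\begin{equation} \label{Bottleneck}
  \max_{j \in D(q')} w_j^k = O\Big( \max_{j \in D(q)} w_j^{k+1} \Big) \quad \text{along } K.
\end{equation}

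Suppose that $q_T^k$ does not tend to zero. By what we have just shown, $D(q) \ne \emptyset$ for all $q \in Q'$. Put
$$
  \nu_k = \min_{q \in Q'} \max_{j \in D(q)} w_j^k \in (0, a_k];
$$
the minimum is over finitely many sets $D(q)$. By \eqref{Fast}, $\nu_k^{1/k} \to 0$, so $\nu_{k+1} / \nu_k \to 0$ along some infinite set $K$. We may assume that $q^k \to q'$ along $K$, and that the minimum defining $\nu_{k+1}$ is attained at the same $q$ for all $k \in K$. Then \eqref{Bottleneck} gives $\nu_k = O(\nu_{k+1})$ along $K$, a contradiction. Hence $q_T^k \to 0$, and $\{ q^k \}$ converges. The induction is complete.

\textit{Step 7: the limit.} Let $q^k \to q^* \in Q$. Then $w_j^{k+1} / w_j^k \to \| q_j^* \|$. Take $q \in Q \setminus \{ q^* \}$, and put $T = \supp(q - q^*)$ and $R = \max_{j \in T} \| q_j^* \|$. Let $\omega$ be a cluster point of the weights normalized on $T$. If $\| q_j^* \| < \| q_i^* \|$, then $w_j^k / w_i^k \to 0$. So $\omega_j > 0$ implies $\| q_j^* \| = R$, and \eqref{Pyth} gives $\sum_{j \in T} \omega_j \| q_j \|^2 > R^2$. Thus $q^*$ is the strict point of $Q$.
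\end{proof}

A first consequence is the convergence of Lawson's algorithm for real, complex or vector-valued approximation on a finite set, without the Haar condition.

\begin{corollary}
Let $Q \subseteq Y$ be a nonempty affine subspace, let $w^0 \in (0, +\infty)^m$, let $q^k$ minimize $\sum_j w_j^k \| q_j \|^2$ on $Q$, and let $w_j^{k+1} = w_j^k \| q_j^k \|$. If no $q_j^k$ vanishes, then $q^k$ converges to the strict point of $Q$.
\end{corollary}

\begin{proof}
One has $q^k \in Q$ and $\langle v, z^k \rangle = 0$ for all $v \in Q - Q$.
\end{proof}

\section{Alternating Minimization of Smooth Penalty Functions}
\label{Sec_Penalty}

From now on $\sigma = 2 \sqrt{\lambda}$, $\Phi = (\Phi_1, \ldots, \Phi_m)$, and the sequences $x^k \in \mathbb{R}^n$ and $\varepsilon^k \in (0, +\infty)^m$ satisfy \eqref{Update}. We put
$$
  \mu_j^k = \frac{2 \Phi_j(x^{k+1})}{\varepsilon_j^k}, \qquad q^k = \frac{\mu^k}{\sigma}, \qquad
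  w^k = \sqrt{\lambda}\, \varepsilon^k, \qquad t_j^k = \max\{ \| q_j^k \|, \delta_k \}.
$$
Then $z_j^k = w_j^k q_j^k = \Phi_j(x^{k+1})$ and $w_j^{k+1} = t_j^k w_j^k$, so assumption~1 of Theorem~\ref{Thm_Core} holds. Furthermore,
$$
  e^k := \nabla_x F_{\lambda}(x^{k+1}, \varepsilon^k) = \nabla f(x^{k+1}) + \Phi'(x^{k+1})^T \mu^k.
$$

Let $I(x) = \{ j \mid \Phi_j(x) = 0 \}$. Denote by $\Lambda_{\sigma}(x)$ the set of all $\mu \in Y$ such that
$$
  \nabla f(x) + \Phi'(x)^T \mu = 0, \quad \| \mu_j \| \le \sigma \ \ (j \in I(x)), \quad
  \mu_j = \sigma \frac{\Phi_j(x)}{\| \Phi_j(x) \|} \ \ (j \notin I(x)).
$$
A point $x$ is \textit{stationary} for $G_{\sigma}$, that is, $0 \in \partial G_{\sigma}(x)$, iff $\Lambda_{\sigma}(x) \ne \emptyset$. A feasible stationary point is a KKT point of $(\mathcal{P})$.

\begin{definition}
For $D \subseteq J$ let $X_D = \{ x \mid \Phi_j(x) = 0, \ j \in D \}$. A point $x^*$ is called \textit{regular} if there is $\kappa > 0$ such that $d(x, X_D) \le \kappa |\Phi(x)|_D$ for all $D \subseteq I(x^*)$ and all $x$ near $x^*$.
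\end{definition}

Regularity is automatic for affine $\Phi$. By the constant rank theorem, it also holds if for each $D \subseteq I(x^*)$ the derivative of $\Phi_D$ has constant rank near $x^*$ (cf.~\cite{Janin}).

\begin{lemma} \label{Lem_Reg}
Let $x^*$ be regular, let $D \subseteq I(x^*)$, and let $y(x)$ be a point of $X_D$ nearest to $x$. If $\ell$ is continuously differentiable and $\nabla \ell(x^*) = 0$, then $\ell(x) - \ell(y(x)) = o(|\Phi(x)|_D)$ as $x \to x^*$. In particular, if $\supp v \subseteq I(x^*)$ and $\Phi'(x^*)^T v = 0$, then $\langle v, \Phi(x) \rangle = o(|\Phi(x)|_{\supp v})$.
\end{lemma}

\begin{proof}
Since $y(x) \to x^*$, the mean value theorem gives $\ell(x) - \ell(y(x)) = o(\| x - y(x) \|)$, and $\| x - y(x) \| \le \kappa |\Phi(x)|_D$. For the second claim take $\ell = \langle v, \Phi \rangle$ and $D = \supp v$.
\end{proof}

\subsection{The Case of Convergent Iterates}

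In the next theorem the points $x^{k+1}$ may come from any solver. They need to be only approximately stationary, and no descent is required.

\begin{theorem} \label{Thm_Limit}
Let $x^k$ converge to a regular point $x^*$, and let $e^k \to 0$. Then $x^*$ is stationary for $G_{\sigma}$, the estimates $\mu^k$ converge to the strict point $\mu^*$ of $\Lambda_{\sigma}(x^*)$, and
\begin{equation} \label{Ratios}
  \lim_{k \to \infty} \frac{\varepsilon_j^{k+1}}{\varepsilon_j^k} = \frac{\| \mu_j^* \|}{\sigma} \quad \forall j \in J.
\end{equation}
\end{theorem}

\begin{proof}
Since $w_j^{k+1} = \max\{ \| \Phi_j(x^{k+1}) \|, \delta_k w_j^k \}$ and $\delta_k \le 1/2$, the sequence $\{ w^k \}$ is bounded. As $\delta_k \to 0$, we get $w_j^k \to \| \Phi_j(x^*) \|$. Hence $q_j^k \to \Phi_j(x^*) / \| \Phi_j(x^*) \|$ for $j \notin I(x^*)$. Write the linear system
$$
  \sigma \Phi'(x^*)^T q = - \nabla f(x^*), \qquad q_j = \frac{\Phi_j(x^*)}{\| \Phi_j(x^*) \|} \quad (j \notin I(x^*))
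$$
as $Bq = h$. Assumption~2 of Theorem~\ref{Thm_Core} follows from $e^k \to 0$ and the continuity of $\nabla f$ and $\Phi'$. Assumption~3 is the second claim of Lemma~\ref{Lem_Reg}. Therefore $q^k$ converges to the strict point $q^*$ of $Q = \{ q \mid Bq = h \}$, and \eqref{Ratios} holds with $\mu^* = \sigma q^*$.

Since $\{ w^k \}$ is bounded, \eqref{Ratios} implies that $\| \mu_j^* \| \le \sigma$ for all $j$. Thus $\mu^* \in \Lambda_{\sigma}(x^*)$. As $\Lambda_{\sigma}(x^*) \subseteq \sigma Q$, the point $\mu^*$ is also the strict point of $\Lambda_{\sigma}(x^*)$.
\end{proof}

\begin{remark} \label{Rem_Ineq}
An inequality $g(x) \le 0$ can be penalized by the shifted term
$$
  \frac{( g(x) + \sqrt{\lambda}\, \varepsilon_j )^2}{\varepsilon_j} = \frac{g(x)^2}{\varepsilon_j} + \lambda \varepsilon_j + \sigma g(x),
$$
whose infimum in $\varepsilon_j$ is $2 \sigma \max\{ g(x), 0 \}$. This is the function $F_{\lambda}$ with $\Phi_j = g$ and with $f + \sigma g$ in place of $f$, so Theorem~\ref{Thm_Limit} and Theorems~\ref{Thm_Tame} and \ref{Thm_Convex} below apply. The multiplier of the inequality is $\sigma + \mu_j^*$. The bound $|\mu_j^*| \le \sigma$ shows that it is nonnegative, so the method cannot lock onto an inequality that should be released. The general shifts $\Phi_j(x) - \varepsilon_j v_j$ of \cite{HN, D2} are handled in the same way: they add $-2 \langle v_j, \Phi_j \rangle$ to $f$ and $\| v_j \|^2$ to the coefficient of $\varepsilon_j$, and the latter change is removed by rescaling $\Phi_j$ and $\varepsilon_j$.
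\end{remark}

The following example shows that regularity cannot be omitted, or replaced by an error bound for the whole system of constraints.

\begin{example} \label{Ex_Jam}
Let $\sigma = 1$ and $s_k = 2^{-k}$. Put $(q_2^k, q_3^k) = (s_k, 3 - s_k)$ for even $k$, and $(q_2^k, q_3^k) = (3 - s_k, s_k)$ for odd $k$. For $j = 2, 3$ let $w_j^0 = 1$ and $w_j^{k+1} = w_j^k q_j^k$, and let $w_1^k = s_k$. Since $w_j^{k+2} \le 3 s_k w_j^k$ for $j = 2, 3$, these two weights decay faster than any power of $s_k$. Choose $\chi \in C^{\infty}(\mathbb{R})$ supported in $(0.7, 1.4)$ and equal to $1$ on $[3/4, 5/4]$. Then
$$
  \psi(s) = \sum_{k \ge 0} (w_2^k - w_3^k) \chi(s / s_k)
$$
is a $C^{\infty}$ function with $\psi(0) = \psi'(0) = 0$. For $x = (s, y) \in \mathbb{R}^2$ define
$$
  f(x) = - s/2 - 3y, \qquad \Phi_1(x) = s, \qquad \Phi_2(x) = y, \qquad \Phi_3(x) = y - \psi(s).
$$
Let $x^k = (s_k, w_2^k)$, so that $\Phi_j(x^k) = w_j^k$ for all $j$. Up to a constant, $F_{\lambda}(\cdot, \varepsilon^k)$ equals
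$$
  \frac{(s - s_{k+1})^2}{2 s_k} + R_k(s, y), \qquad
  R_k(s, y) = - 3y + \frac{y^2}{2 w_2^k} + \frac{(y - \psi(s))^2}{2 w_3^k}.
$$
On the strip $|s - s_{k+1}| \le s_{k+1} / 4$ the function $\psi$ is constant. There $F_{\lambda}(\cdot, \varepsilon^k)$ is a strictly convex quadratic, and its minimizer is $x^{k+1}$ because $q_2^k + q_3^k = 3$. Outside the strip the first term exceeds $s_k / 128$, while $R_k \ge - 9 w_2^k / 2$ everywhere and $R_k(x^{k+1}) \le 9 w_3^k / 2$. So for large $k$ the point $x^{k+1}$ is the unique global minimizer of $F_{\lambda}(\cdot, \varepsilon^k)$.

Thus a tail of $\{ x^k \}$ is a run of the plain method in which no residual vanishes. It converges to the origin, which is not stationary, since $G_{\sigma}(0, y) = -y$ for $y > 0$. The whole system does satisfy an error bound, as $\| x \| \le |\Phi_1(x)| + |\Phi_2(x)|$.
\end{example}

\subsection{The Semialgebraic and Analytic Cases}

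We now give conditions under which the iterates converge. Put
$$
  H_k = F_{\lambda}(x^{k+1}, \varepsilon^k) = f(x^{k+1}) + \frac{\sigma}{2} \sum_{j \in J} w_j^k \big( \| q_j^k \|^2 + 1 \big),
  \qquad \theta_k^2 = \sum_{j \in J} w_j^k (1 - t_j^k)^2,
$$
with $\theta_k \ge 0$. For each $j$ either $t_j^k = \| q_j^k \|$ or $\| q_j^k \| < t_j^k \le 1/2$. In both cases
\begin{equation} \label{Compare}
  \big| 1 - \| q_j^k \| \big| \le 2 |1 - t_j^k|, \qquad
  (1 - t_j^k) \big( 1 - \| q_j^k \|^2 / t_j^k \big) \ge (1 - t_j^k)^2.
\end{equation}
The second inequality gives
\begin{equation} \label{Descent}
  H_k - F_{\lambda}(x^{k+1}, \varepsilon^{k+1}) =
  \frac{\sigma}{2} \sum_{j \in J} w_j^k (1 - t_j^k) \Big( 1 - \frac{\| q_j^k \|^2}{t_j^k} \Big) \ge \frac{\sigma}{2} \theta_k^2.
\end{equation}

\begin{lemma} \label{Lem_Bounded}
Let $F_{\lambda}(x^{k+1}, \varepsilon^k) \le F_{\lambda}(x^k, \varepsilon^k)$ for all $k$. Let $\{ x^k \}$ and $\{ e^k \}$ be bounded, and let all cluster points of $\{ x^k \}$ be regular. Then $H_k$ decreases to a finite limit $H_*$, $\theta_k \to 0$, and $\{ w^k \}$ and $\{ q^k \}$ are bounded.
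\end{lemma}

\begin{proof}
By \eqref{Descent}, $H_k - H_{k+1} \ge \sigma \theta_k^2 / 2$. As $\{ f(x^k) \}$ is bounded, $H_k$ converges, $\theta_k \to 0$, and both $w_j^k$ and $w_j^k \| q_j^k \|^2$ are bounded.

Suppose that along a subsequence $\| q^k \| \to \infty$, $q^k / \| q^k \| \to v$ and $x^{k+1} \to \bar{x}$. Then $\Phi'(\bar{x})^T v = 0$, because $\{ e^k \}$ is bounded. For $j \in \supp v$ we have $\| \Phi_j(x^{k+1}) \| = w_j^k \| q_j^k \|^2 / \| q_j^k \| \to 0$, so $\supp v \subseteq I(\bar{x})$. Now Lemma~\ref{Lem_Reg} contradicts Lemma~\ref{Lem_Align}.
\end{proof}

We will use Kurdyka's form of the {\L}ojasiewicz inequality \cite{Kurdyka}: if $U$ is a bounded open set and $g \colon U \to (0, +\infty)$ is continuously differentiable and globally subanalytic, then there are $c, g_0 > 0$ and $\eta \in (0, 1]$ such that $\| \nabla g \| \ge c g^{1 - \eta}$ wherever $g < g_0$. The function $g$ need not extend to the boundary of $U$. The summation argument below is the standard one; see \cite{ABS}.

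\begin{theorem} \label{Thm_Tame}
Let $f$ and $\Phi$ be semialgebraic or real analytic, and let for some $\alpha, \beta > 0$ and all $k$
\begin{equation} \label{Proximal}
  F_{\lambda}(x^{k+1}, \varepsilon^k) + \alpha \| x^{k+1} - x^k \|^2 \le F_{\lambda}(x^k, \varepsilon^k), \qquad
  \| e^k \| \le \beta \| x^{k+1} - x^k \|.
\end{equation}
Suppose that $\{ x^k \}$ is bounded and its cluster points are regular. Then $\sum_k \| x^{k+1} - x^k \| < +\infty$, and all conclusions of Theorem~\ref{Thm_Limit} hold for the limit $x^*$.
\end{theorem}

Conditions \eqref{Proximal} hold with $\beta = 2 \alpha$ if $x^{k+1}$ minimizes $F_{\lambda}(\cdot, \varepsilon^k) + \alpha \| \cdot - x^k \|^2$. Since $G_{\sigma}(x^{k+1}) \le H_k \le H_0$, the iterates are bounded whenever $G_{\sigma}$ has bounded sublevel sets.

\begin{proof}
Lemma~\ref{Lem_Bounded} applies. Let $d_k = ( \theta_k^2 + \| x^{k+2} - x^{k+1} \|^2 )^{1/2}$. By \eqref{Descent} and \eqref{Proximal}, $H_k - H_{k+1} \ge c_1 d_k^2$ for some $c_1 > 0$. If $H_k = H_*$ for some $k$, then $d_k$ vanishes from that step on. So assume that $H_k > H_*$ for all $k$.

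For $s \in (0, +\infty)^m$ define
$$
  \Psi(x, s) = f(x) + \frac{\sigma}{2} \sum_{j \in J} \Big( \frac{\| \Phi_j(x) \|^2}{s_j^2} + s_j^2 \Big),
$$
and let $s_j^k = (w_j^k)^{1/2}$. At the point $P_k = (x^{k+1}, s^k)$ we have
$$
  \Psi = H_k, \qquad \nabla_x \Psi = e^k, \qquad \partial \Psi / \partial s_j = \sigma s_j^k \big( 1 - \| q_j^k \|^2 \big).
$$
Since $\{ q^k \}$ is bounded, \eqref{Compare} and \eqref{Proximal} give $\| \nabla \Psi(P_k) \| \le c_2 (d_k + d_{k-1})$.

Apply Kurdyka's inequality to $g = \Psi - H_*$ on the set
$$
  U = \{ (x, s) \mid \| x \| < R, \ 0 < s_j < R \ (j \in J), \ H_* < \Psi(x, s) < H_0 + 1 \},
$$
where $R$ is so large that $U$ contains all $P_k$. Let $\xi_k = (H_k - H_*)^{\eta} - (H_{k+1} - H_*)^{\eta}$. By concavity, for large $k$,
$$
  \xi_k \ge \eta (H_k - H_*)^{\eta - 1} (H_k - H_{k+1}) \ge \frac{d_k^2}{c_3 (d_k + d_{k-1})}
$$
with some $c_3 > 0$. Hence $d_k \le c_3 \xi_k + (d_k + d_{k-1}) / 4$. As $\sum_k \xi_k < +\infty$, summation yields $\sum_k d_k < +\infty$. Thus $x^k$ converges and $e^k \to 0$, and Theorem~\ref{Thm_Limit} applies.
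\end{proof}

\subsection{The Convex Case}

For convex problems neither a proximal term nor analyticity is needed. In the next theorem the problem $(\mathcal{P})$ may be infeasible. Its case $f = 0$ is the minimization of an arbitrary sum of Euclidean norms with a bounded solution set.

\begin{theorem} \label{Thm_Convex}
Let $f$ be convex, let $\Phi(x) = Ax - b$, and let the set of minimizers of $G_{\sigma}$ be nonempty and bounded. Let $x^{k+1}$ be any minimizer of $F_{\lambda}(\cdot, \varepsilon^k)$. Then $\{ x^k \}$ is bounded, each of its cluster points $x^*$ minimizes $G_{\sigma}$, the estimates $\mu^k$ converge to the strict point $\mu^*$ of $\Lambda_{\sigma}(x^*)$, and \eqref{Ratios} holds. If $f$ is in addition semialgebraic or analytic, then $\Phi(x^k)$ converges.
\end{theorem}

\begin{proof}
The convex function $G_{\sigma}$ has bounded sublevel sets, and $F_{\lambda} \ge G_{\sigma}$. So the points $x^{k+1}$ exist and are bounded, $e^k = 0$, and Lemma~\ref{Lem_Bounded} applies. Since $|w_j^{k+1} - w_j^k| \le (w_j^k)^{1/2} \theta_k$ and $0 \le w_j^{k+1} - \| \Phi_j(x^{k+1}) \| \le \delta_k w_j^k$, we have
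\begin{equation} \label{Slow}
  w_j^{k+1} - w_j^k \to 0, \qquad w_j^k - \| \Phi_j(x^k) \| \to 0.
\end{equation}
By \eqref{Compare}, $0 \le H_k - G_{\sigma}(x^{k+1}) \le 2 \sigma \theta_k^2$, so $G_{\sigma}(x^k) \to H_*$.

Let $(\bar{x}, \bar{q})$ be a cluster point of $(x^{k+1}, q^k)$. By \eqref{Slow},
\begin{equation} \label{Cluster}
  \nabla f(\bar{x}) + \sigma A^T \bar{q} = 0, \qquad \Phi_j(\bar{x}) = \| \Phi_j(\bar{x}) \| \bar{q}_j \quad (j \in J).
\end{equation}
Hence for $x \in X_{I(\bar{x})}$ one has
$$
  G_{\sigma}(x) \ge f(x) + \sigma \langle \bar{q}, \Phi(x) \rangle \ge f(\bar{x}) + \sigma \langle \bar{q}, \Phi(\bar{x}) \rangle = G_{\sigma}(\bar{x}),
$$
that is, $\bar{x}$ minimizes $G_{\sigma}$ on $X_{I(\bar{x})}$.

If $x'$ and $x''$ both minimize $G_{\sigma}$ on some $X_D$, then $f$ is affine on the segment $[x', x'']$. So $x''$ minimizes $f - \langle \nabla f(x'), \cdot \rangle$, and $\nabla f(x'') = \nabla f(x')$ (cf.~\cite{Mangasarian}). It follows that the bounded sequence $\{ \nabla f(x^k) \}$ has finitely many cluster points. Moreover, if $(x', x'')$ is a cluster point of $(x^k, x^{k+1})$, then $I(x') = I(x'')$ by \eqref{Slow}, and so $\nabla f(x') = \nabla f(x'')$. Thus $\nabla f(x^{k+1}) - \nabla f(x^k) \to 0$, and $\nabla f(x^k)$ converges to some vector $g$.

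Define $Bq = (\sigma A^T q, \sigma \langle b, q \rangle)$. For any cluster point $\bar{x}$ and any $\bar{q}$ satisfying \eqref{Cluster} we have $\sigma A^T \bar{q} = -g$ and
$$
  \sigma \langle b, \bar{q} \rangle = - \langle g, \bar{x} \rangle - \sigma |\Phi(\bar{x})|_J
  = \min_x \big( f(x) - \langle g, x \rangle \big) - H_*.
$$
So $h = B \bar{q}$ does not depend on $(\bar{x}, \bar{q})$, and $B q^k \to h$. If $v \in \ker B$, then $\langle v, z^k \rangle = \langle v, A x^{k+1} - b \rangle = 0$. By Theorem~\ref{Thm_Core}, $q^k$ converges to the strict point $q^*$ of $Q = \{ q \mid Bq = h \}$, and \eqref{Ratios} holds with $\mu^* = \sigma q^*$. As $\{ w^k \}$ is bounded, $\| q_j^* \| \le 1$ for all $j$.

Together with \eqref{Cluster}, this shows that $\mu^* \in \Lambda_{\sigma}(x^*)$ for every cluster point $x^*$. So $x^*$ minimizes $G_{\sigma}$. For any $\mu \in \Lambda_{\sigma}(x^*)$ the pair $(x^*, \mu / \sigma)$ satisfies \eqref{Cluster}. Hence $\Lambda_{\sigma}(x^*) \subseteq \sigma Q$, and $\mu^*$ is the strict point of $\Lambda_{\sigma}(x^*)$.

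Finally, let $f$ be semialgebraic or analytic. Since $e^k = 0$, the proof of Theorem~\ref{Thm_Tame} applies with $d_k = \theta_k$, and gives $\sum_k \theta_k < +\infty$. Therefore $w^k$ converges, and so does $\Phi_j(x^{k+1}) = w_j^k q_j^k$.
\end{proof}

For a strongly convex quadratic $f$, as in isotropic total variation denoising, the safeguard is generically superfluous.

\begin{corollary} \label{Cor_Generic}
Let $f(x) = \frac12 \langle x, Px \rangle - \langle p, x \rangle$ with $P$ positive definite, and let $\Phi_j(x) = A_j x - b_j$. Suppose that $\Phi_j(P^{-1} p) \ne 0$ and $\Phi_j(x^0) \ne 0$ for all $j$, and put $\varepsilon_j^0 = \| \Phi_j(x^0) \| / \sqrt{\lambda}$. Then for all but countably many $\lambda > 0$ the plain method is well defined and converges to the minimizer of $G_{\sigma}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{Thm_Convex}, it suffices to show that for each $k$ and $j$ there are only finitely many $\sigma$ for which the first $k$ steps are defined and $\Phi_j(x^k) = 0$. These $\sigma$ form a semialgebraic set. If it is infinite, it contains an interval on which the coordinates of $x^i$ and $w^i$, $i \le k$, are analytic algebraic functions of $\sigma$. These functions generate a finite extension of $\mathbb{R}(\sigma)$, which embeds over $\mathbb{R}(\sigma)$ into the algebraically closed field of complex Puiseux series in $\sigma$. The embedding preserves the equations
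$$
  \Big( P + \sigma \sum_{l \in J} \frac{A_l^T A_l}{w_l^i} \Big) x^{i+1} = p + \sigma \sum_{l \in J} \frac{A_l^T b_l}{w_l^i},
  \qquad (w_l^{i+1})^2 = \| A_l x^{i+1} - b_l \|^2,
$$
where the squared norm is read as a sum of squares of coordinates. The numbers $w_l^0$ are nonzero constants. If all series $w_l^i$ have order zero, then $x^{i+1} = P^{-1} p + O(\sigma)$, so all $w_l^{i+1}$ have order zero as well. By induction $w_j^k \ne 0$, a contradiction.
\end{proof}

\subsection{The Exact Penalty Parameter as a Rate of Convergence}

Let $x^*$ be a locally optimal solution of $(\mathcal{P})$. Denote by $\sigma^*(x^*)$ the infimum of those $\sigma' \ge 0$ for which $x^*$ is a local minimizer of $G_{\sigma'}$, and put $\lambda^*(x^*) = \sigma^*(x^*)^2 / 4$. By the argument of \cite[Theorem~1]{D2}, applied to each $\varepsilon_j$, this is the exact penalty parameter of $F_{\lambda}$ at $x^*$. Our last result shows that the method computes this parameter.

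\begin{theorem} \label{Thm_Rate}
Under the assumptions of Theorem~\ref{Thm_Limit}, \ref{Thm_Tame} or \ref{Thm_Convex}, suppose that $x^*$ is a locally optimal solution of $(\mathcal{P})$. Then $\max_j \| \mu_j^* \| = \sigma^*(x^*)$ and
$$
  \lim_{k \to \infty} \frac{\sum_j \varepsilon_j^{k+1}}{\sum_j \varepsilon_j^k} = \sqrt{ \frac{\lambda^*(x^*)}{\lambda} }.
$$
If $\lambda^*(x^*) > 0$, then the ratio $|\Phi(x^{k+1})|_J / |\Phi(x^k)|_J$ of successive constraint violations has the same limit.
\end{theorem}

\begin{proof}
Let $\sigma_0 = \max_j \| \mu_j^* \|$. Since $x^*$ is feasible, $\Lambda_{\sigma}(x^*)$ consists of all Lagrange multipliers with $\max_j \| \mu_j \| \le \sigma$. As $\mu^*$ is the strict point of this set, no Lagrange multiplier satisfies $\max_j \| \mu_j \| < \sigma_0$. If $x^*$ is a local minimizer of $G_{\sigma'}$, then $\Lambda_{\sigma'}(x^*) \ne \emptyset$, so $\sigma' \ge \sigma_0$.

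Conversely, apply Lemma~\ref{Lem_Reg} to $\ell = f + \langle \mu^*, \Phi \rangle$ and $D = J$. For $x$ near $x^*$ we have $\ell(y(x)) = f(y(x)) \ge f(x^*)$, and therefore
$$
  f(x) \ge f(x^*) - (\sigma_0 + o(1)) |\Phi(x)|_J \quad \text{as } x \to x^*.
$$
Hence $x^*$ is a local minimizer of $G_{\sigma'}$ for all $\sigma' > \sigma_0$, and $\sigma^*(x^*) = \sigma_0$.

By \eqref{Ratios}, $w_j^k / \sum_i w_i^k \to 0$ whenever $\| \mu_j^* \| < \sigma_0$. Consequently both
$$
  \frac{\sum_j w_j^{k+1}}{\sum_j w_j^k} = \frac{\sum_j w_j^k t_j^k}{\sum_j w_j^k} \qquad \text{and} \qquad
  \frac{|\Phi(x^{k+1})|_J}{\sum_j w_j^k} = \frac{\sum_j w_j^k \| q_j^k \|}{\sum_j w_j^k}
$$
tend to $\sigma_0 / \sigma = \sqrt{\lambda^*(x^*) / \lambda}$. The remaining assertions follow.
\end{proof}

\end{document}
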